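# Matching the Worst-Case Gain of Round Robin with Prediction-Error Priorities: A Sharp Factor of Two in Computation for Identical Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that runs model predictive control (MPC) for $M_s$ systems may be able to recompute only $M_c$ plans per step. Gräfe and Trimpe select the systems with the largest prediction errors and bound these errors in terms of $p=\lceil M_s/M_c\rceil$. We study how far their bound can be improved for identical linear systems. Our measure is the gain: the worst ratio of prediction error to disturbance bound, taken over all disturbance bounds. For every system, a suitable norm of the error, used as the priority, does at least as well as round robin with period $2p-2$. For any prescribed factor, there is a second-order system on which no continuous, radially increasing function of the error comes within that factor of period $2p-3$. Such priorities can therefore need asymptotically twice the capacity of round robin, and well-chosen ones never need more. When the system matrix satisfies $\|A^{-1}\|\le1$, we find the optimal priority in this class and show that the bound of Gräfe and Trimpe is exact for their trigger. For every fixed $A$, we also determine the growth order of that trigger's gain in $p$.

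## I. INTRODUCTION

When one computer runs MPC for many systems, its size is set by the number of optimization problems it must solve at once. Gräfe and Trimpe [1] cap this number at $M_c$. At each step, they rank the $M_s$ systems by the Euclidean distance between actual and predicted state and recompute the first $M_c$. Their feasibility and stability results rest on a bound for this distance [1, Lemma 1].

That bound is never smaller than the corresponding bound for serving the systems in a fixed cycle. The gap might come from the proof, from the Euclidean norm, or from ranking by errors at all. This leads to our question: *How much capacity does the best prediction-error priority need to match the worst-case gain of round robin?*

Ranking by error goes back to the try-once-discard protocol of Walsh et al. [2]. They and Nešić and Teel [3] give sufficient stability conditions for it and for round robin. Mager et al. [4] prove stability for stochastic systems ranked through a predicted Mahalanobis distance. Antunes et al. [5] show that some state-dependent protocol is mean-square stabilizing whenever a periodic one is. Bahraini et al. [6] derive schedules from reachable sets when the disturbance sets are known. Antunes and Hespanha [7] prove a limitation of event-triggering for the $\ell_2$ gain and average rate of a single loop. To our knowledge, the worst-case cost of the best error priority has not been determined.

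For identical linear systems, we show that this cost is a change of period from $p$ to $2p-2$ (Theorem 1). The lower bound covers continuous, radially increasing functions of the current error, with the gain taken over all disturbance bounds. For norms, it holds at each disturbance bound and forces constraint violations under every deterministic controller (Theorem 5). We also find the optimal priority when $\|A^{-1}\|\le1$ (Theorem 2) and quantify the slack in [1, Lemma 1] (Theorem 3). A trigger that compares the errors jointly avoids the loss (Theorem 4). The upper bound extends to nonlinear systems, up to a factor of two in the error, with a priority that also uses the stored plan (Theorem 6).

**Notation.** The Euclidean norm and its operator norm are $\|\cdot\|$, the unit ball is $\mathbb B$, and the unit vectors are $\delta_1,\delta_2,\dots$. The norm with unit ball $\mathcal K$ is $\|\cdot\|_{\mathcal K}$. The norm of a compact set is the largest norm of its elements. Sums of sets are Minkowski sums.

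## II. PROBLEM SETTING

We use the architecture of [1] with identical linear systems
$$x_i(t+1)=Ax_i(t)+Bu_i(t)+w_i(t),\qquad \|w_i(t)\|\le\hat w,$$
where $x_i(t)\in\mathbb R^n$ and $i=1,\dots,M_s$. The state constraint set $\mathcal X$ is the unit ball of a norm.

Each system executes a stored open-loop input sequence, its *plan*, which is initially zero. At each time, a trigger selects $M_c<M_s$ systems, and these receive new plans. Let $\hat x_i(t)$ be the state predicted by the undisturbed model from the last selection before $t$, or from time $0$ if there was none. The error $e_i=x_i-\hat x_i$ does not depend on the inputs:
$$e_i(0)=0,\qquad e_i(t+1)=\begin{cases}w_i(t)&\text{if $i$ is selected at time $t$,}\\ Ae_i(t)+w_i(t)&\text{otherwise.}\end{cases}$$

Put $p=\lceil M_s/M_c\rceil\ge2$, so that $(p-1)M_c<M_s\le pM_c$. *Round robin* selects the indices $tM_c+1,\dots,(t+1)M_c$ modulo $M_s$ at time $t$, and we call $p$ its period. A *priority trigger* uses round robin for $t<p$, as in [1]. Afterwards, it selects the $M_c$ systems with the largest priorities $g_i(t)$. Our results hold for every tie-breaking rule.

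**Definition 1.** An *error priority* is $g_i(t)=g(e_i(t))$, where $g:\mathbb R^n\to\mathbb R$ is continuous and $g(se)<g(e)$ for all $e\ne0$ and $0\le s<1$.

**Definition 2.** The *gain* $\gamma$ of a trigger is the supremum of $\|e_i(t)\|_{\mathcal X}/\hat w$ over all $\hat w>0$, all disturbances bounded by $\hat w$, and all $i$ and $t$.

**Remark 1.** The trigger of [1] has $g=\|\cdot\|$. It does not use $\hat w$, and its error bound holds for every $\hat w$. Definition 2 asks the same of its competitors.

The errors reachable in $k$ steps with $\hat w=1$ form the set
$$\mathcal R_k=\mathbb B+A\mathbb B+\dots+A^{k-1}\mathbb B,\qquad r(k):=\|\mathcal R_k\|_{\mathcal X},$$
with $\mathcal R_0=\{0\}$. These sets are convex, symmetric and increasing in $k$, and
$$A^\tau\mathcal R_k+\mathcal R_\tau=\mathcal R_{k+\tau}.\tag{1}$$

Round robin keeps every error in $\hat w\mathcal R_p$. A standard argument shows that no trigger does better. Give all systems the same $p$ disturbances, leading to a chosen point of $\hat w\mathcal R_p$. Some system is not selected at times $1,\dots,p-1$, and its error reaches that point. Thus $r(p)$ is the optimal gain.

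Section III examines how close error priorities come to this value. Section IV gives the consequences for the closed loop.

## III. LIMITS OF PRIORITY-BASED EVENT-TRIGGERS

**Two lemmas.** Our upper bounds use the counting argument of [1, Lemma 1], which builds on [4]. We restate it for arbitrary priorities.

**Lemma 1.** *Suppose $t>p$ and a priority trigger does not select system $i$ in $[t-p,t-1]$. Then there are $a\in\{1,\dots,p-1\}$ and a system $j$ with the following property. At time $t'=t-p+a$, we have $g_i(t')\le g_j(t')$, and $j$ was selected in $[t'-a,t'-1]$.*

*Proof.* The window contains $pM_c\ge M_s$ selections, shared by at most $M_s-1$ systems. Hence some $j$ is selected at two times $t_1<t'$ in it. Round robin selects no system twice at times $1,\dots,p-1$, so $t'\ge p$. At time $t'$, system $j$ is therefore preferred to $i$ by priority. ∎

For $g_i(t)=g(e_i(t))$, define
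$$\Theta_a(\hat w)=\max_{y\in\hat w\mathcal R_a}g(y),\qquad \mathcal H_a=\{v:g(v)\le\Theta_a(\hat w)\}.$$
In the situation of Lemma 1, $e_j(t')\in\hat w\mathcal R_a$, so $e_i(t')\in\mathcal H_a$. Consequently,
$$e_i(t)\in\bigcup_{a=1}^{p-1}\left(A^{p-a}\mathcal H_a+\hat w\mathcal R_{p-a}\right).\tag{2}$$
In all other situations, $e_i(t)\in\hat w\mathcal R_p$. By (1), each set in the union contains $\hat w\mathcal R_p$, so (2) holds for all $i$ and $t$.

The next lemma is a partial converse of (2). Some systems keep the computer busy while the others accumulate error unnoticed. Occupying a scheduler in this way is a known device in cup games [8].

**Lemma 2.** *Let $g$ be an error priority, $1\le a\le p-1$ and $\hat w>0$. Let $v_0,v_1,\dots$ be a bounded sequence with $Av_{k+1}=v_k$ and $g(\pm v_k)\le\Theta_a(\hat w)$ for all $k$. Then*
$$\gamma\,\hat w\ \ge\ \|A^{p-a}v_0+\hat w\mathcal R_{p-a}\|_{\mathcal X}.$$

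*Proof.* Write $\Theta=\Theta_a(\hat w)$. Definition 1 gives $g(0)<\Theta$.

**Step 1: A path to the threshold.** Take $a$ admissible disturbances that move the error from $0$ to a point of priority $\Theta$. All points on this path lie in $\hat w\mathcal R_a$. Cut the sequence when the priority first equals $\Theta$, and pad it with leading zeros to length $a$. The resulting path $y_1,\dots,y_a$ has $g(y_a)=\Theta$ and $g(y_k)<\Theta$ for $k<a$.

**Step 2: Occupying the computer.** The groups selected at times $p-a,\dots,p-1$ are disjoint. Call their $aM_c$ members *decoys*. Each group is undisturbed until its selection time in this range. From then on, it receives the sequence of Step 1 periodically.

Suppose all other systems have priority below $\Theta$. By induction on $t\ge p$, exactly one group has error $y_a$ at time $t$. This group is selected and restarts its path. No other system is selected.

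**Step 3: Loading the other systems.** Leave the other systems undisturbed before time $p$. Fix $0<s<1$, arbitrary signs $\sigma_i\in\{\pm1\}$, and a positive integer $K\ge\sup_k\|v_k\|/\hat w$. Apply $w_i(p+k)=\sigma_i s\,v_{K-k-1}/K$ for $0\le k<K$. Then
$$e_i(p+k)=\sigma_i\,\frac{sk}{K}\,v_{K-k},\qquad 0\le k\le K.\tag{3}$$
These errors have priority below $\Theta$. By Step 2, none of these systems is selected from time $p$ through time $T=p+K$.

**Step 4: Overload.** Choose $z\in\hat w\mathcal R_{p-a}$. From time $T$, give each non-decoy $i$ the $p-a$ disturbances that generate $\sigma_i z$. There are $M_s-aM_c>(p-a-1)M_c$ such systems. One of them is not selected at times $T+1,\dots,T+p-a-1$, and it has
$$e_i(T+p-a)=\sigma_i\left(sA^{p-a}v_0+z\right).\tag{4}$$
Let $s\to1$ and maximize over $z$. ∎

**The factor of two.** We can now state the main result.

**Theorem 1.**

*(a) For every $A$, the priority $g=\|\cdot\|_{\mathcal R_{p-1}}$ keeps all errors in $\hat w\mathcal R_{2p-2}$. Hence $\gamma\le r(2p-2)$ for every $\mathcal X$.*

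*(b) Let $\lambda>1$, let $q\ge1$ be an integer, and put*
$$A=\operatorname{diag}(1,\lambda),\qquad \mathcal X=[-1,1]\times[-\lambda^{q-1},\lambda^{q-1}].$$
*Round robin with period $q$ has gain $r(q)=q$. Every error priority has*
$$\gamma\ \ge\ \mu:=\lambda^{\,p-1-q/2}.$$
*The same bound holds if each system uses its own norm of the error as its priority.*

For $q=2p-3$, the ratio $\gamma/r(q)$ is at least $\sqrt\lambda/(2p-3)$, which is unbounded in $\lambda$. The period in (a) is thus optimal for every $M_s$ and $M_c$, even if a constant factor is conceded in the gain.

*Proof.* (a) Here $\mathcal H_a\subseteq\hat w\mathcal R_{p-1}$. By (1) and (2), each error lies in $\hat w\mathcal R_{2p-1-a}$ for some $a\ge1$.

(b) We have $r(q)=\max\{q,\lambda^{1-q}\sum_{k<q}\lambda^k\}=q$.

*Case 1: A common error priority.* Put $\bar g(y)=\max\{g(y),g(-y)\}$, and compare the vectors $\xi=\mu\delta_1$ and $\eta=\lambda^{p-2}\delta_2$.

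If $\bar g(\eta)\le\bar g(\xi)$, apply Lemma 2 with $a=1$, $\hat w=\mu$ and $v_k=\lambda^{-k}\eta$. Its hypothesis holds because $\pm\xi\in\mu\mathcal R_1$. We obtain
$$\gamma\ge\|A^{p-1}\eta\|_{\mathcal X}/\mu=\lambda^{2p-2-q}/\mu=\mu.$$

Otherwise, apply Lemma 2 with $a=p-1$, $\hat w=1$ and $v_k=\xi$. Its hypothesis holds because $\pm\eta\in\mathcal R_{p-1}$. We obtain $\gamma\ge\|A\xi\|_{\mathcal X}=\mu$.

*Case 2: Individual norms $N_i$.* Let $\alpha=\min_iN_i(\delta_1)$ be attained at $i_1$, and let $\beta=\min_iN_i(\delta_2)$ be attained at $i_2$. We use two disturbance patterns with $\hat w=1$.

First, give $M_c$ systems other than $i_2$ the constant disturbance $\delta_1$. Their priorities are at least $\alpha$ for $t\ge1$. From time $p$, raise all remaining errors along $\delta_2$ as in (3). At a common time $T$, let their priorities be just below $\alpha$, with that of $i_2$ strictly lowest. None of them is selected in $[p,T]$.

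Now stop disturbing these remaining systems. Each of their priorities grows by the factor $\lambda$ per step until the system is selected. At least $(p-2)M_c$ of them outrank $i_2$, so $i_2$ is not selected at times $T+1,\dots,T+p-2$. Its error at time $T+p-1$ is arbitrarily close to $\lambda^{p-1}(\alpha/\beta)\delta_2$. Hence $\gamma\ge\lambda^{p-q}\alpha/\beta$.

Second, give all systems except $i_1$ the constant disturbance $\delta_2$. There are at least $(p-1)M_c$ of them. At every $t\ge p$, at least $M_c$ were not selected in the previous $p-2$ steps, and these have priority at least $\beta\lambda^{p-2}$. From time $p$, the error of $i_1$ can therefore drift along $\delta_1$ to any priority below this value without being selected. Hence $\gamma\ge\lambda^{p-2}\beta/\alpha$.

Multiplying the two bounds gives $\gamma^2\ge\mu^2$. ∎

**Remark 2.** Round robin achieves gain at most $r(q)$ with $M_c=\lceil M_s/q\rceil$. By (a), a norm priority does so with at most $\lceil2M_s/q\rceil$. In (b), coming within a factor $C\ge1$ of $r(q)$ requires
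$$M_c\ \ge\ \frac{M_s}{q/2+1+\log_\lambda(Cq)}=(2-o(1))\frac{M_s}{q}\qquad(q\to\infty).$$
This holds for every fixed $\lambda>1$, however mild the instability.

**Remark 3.** As in [1], we do not count the cost of evaluating priorities. Where it matters, one can use $g(e)^2=e^\top G^{-1}e$ with $G=\sum_{k<p-1}A^k(A^k)^\top$, a Mahalanobis distance similar to that in [4]. Its unit ball is
$$\mathcal E=\Big\{\sum_{k<p-1}A^kw_k:\sum_k\|w_k\|^2\le1\Big\},$$
so $\mathcal E\subseteq\mathcal R_{p-1}\subseteq\sqrt{p-1}\,\mathcal E$. By (2), its gain is at most $\sqrt{p-1}\,r(2p-2)$.

**The best priority for a given system.** For $s\in(0,\infty)^{p-1}$, define
$$\mathcal K_s=\operatorname{conv}\bigcup_{b=1}^{p-1}s_b\mathcal R_b,\qquad F(s)=\max_{1\le a,b\le p-1}\Big\|\frac{s_b}{s_a}A^{p-a}\mathcal R_b+\mathcal R_{p-a}\Big\|_{\mathcal X},$$
and put $\Gamma=\inf_sF(s)$.

**Theorem 2.**

*(a) For every $A$, the priority $\|\cdot\|_{\mathcal K_s}$ has gain at most $F(s)$.*

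*(b) Suppose $A$ is invertible and $c=\sup_{k\ge0}\|A^{-k}\|<\infty$. Then $F$ has a minimizer $s^*$, and every error priority has gain at least $\Gamma/c$.*

*In particular, if $\|A^{-1}\|\le1$, the least gain of any error priority is exactly $\Gamma$, and the norm $\|\cdot\|_{\mathcal K_{s^*}}$ attains it.*

*Proof.* (a) Since $s_a\mathcal R_a\subseteq\mathcal K_s$, we have $\mathcal H_a\subseteq(\hat w/s_a)\mathcal K_s$. Insert this into (2). A convex function has the same maximum on $\mathcal K_s$ as on $\bigcup_bs_b\mathcal R_b$, which gives the claim.

(b) The function $F$ is continuous and invariant under scaling of $s$. As $A$ is invertible, $F$ tends to infinity when some ratio $s_b/s_a$ does. It therefore has a minimizer.

Let $g$ be an error priority and put $\Theta=\Theta_1(1)$. Each function $\Theta_a$ is continuous, with $\Theta_a(0)=g(0)<\Theta\le\Theta_a(1)$. Choose $s_a\in(0,1]$ such that $\Theta_a(s_a)=\Theta$.

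Fix $a$, $b$ and $v\in(s_b/c)\mathcal R_b$. Powers of $A$ commute, so
$$A^{-k}\mathcal R_b=\sum_{j<b}A^jA^{-k}\mathbb B\subseteq c\,\mathcal R_b.$$
The points $\pm A^{-k}v$ thus lie in $s_b\mathcal R_b$, where $g\le\Theta$. Apply Lemma 2 with $\hat w=s_a$ and $v_k=A^{-k}v$. Maximizing over $v$, $a$ and $b$, and using $c\ge1$, yields
$$\gamma\ge\max_{a,b}\Big\|\frac{s_b}{c\,s_a}A^{p-a}\mathcal R_b+\mathcal R_{p-a}\Big\|_{\mathcal X}\ge\frac{F(s)}c\ge\frac\Gamma c.\qquad∎$$

**Remark 4.** If $\|x\|_{\mathcal X}=\max_l|h_l^\top x|$, then
$$F(s)=\max_{a,b,l}\Big(\sum_{k=0}^{p-a-1}\|h_l^\top A^k\|+\frac{s_b}{s_a}\sum_{k=p-a}^{p-a+b-1}\|h_l^\top A^k\|\Big).\tag{5}$$
Minimizing (5) is an offline convex problem in the variables $\log s_a$.

**The Euclidean priority.** Now let $g=\|\cdot\|$ and $\mathcal X=\mathbb B$. The bound in [1, Lemma 1] is
$$\max_{0\le\tau\le p}\tilde V\big(\hat w,\tilde V(\hat w,0,p-\tau),\tau\big),$$
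where $\tilde V(\hat w,\Delta,\tau)$ bounds the error $\tau$ steps after an error of norm $\Delta$. For a linear system, the least such function is $\|\Delta A^\tau\mathbb B+\hat w\mathcal R_\tau\|$. With this choice, the bound is $\bar\gamma\hat w$, where
$$\bar\gamma=\max_{1\le a\le p-1}\|r(a)A^{p-a}\mathbb B+\mathcal R_{p-a}\|.$$
The omitted terms $\tau=0$ and $\tau=p$ equal $r(p)\hat w$, which is at most $\bar\gamma\hat w$ by (1).

**Theorem 3.** *Let $g=\|\cdot\|$ and $\mathcal X=\mathbb B$.*

*(a) If $\|A^{-1}\|\le1$, then $\gamma=\bar\gamma$ for all $M_s>M_c$.*

*(b) Fix any $A$. Let $\rho$ be its spectral radius, and let $d$ be the largest size of a Jordan block with an eigenvalue of modulus $\rho$. The following orders hold, up to positive factors depending only on $A$.*

| | Round robin, $r(p)$ | Trigger of [1], $\gamma$ | Bound of [1], $\bar\gamma$ |
|---|---|---|---|
| $\rho<1$ | $1$ | $1$ | $1$ |
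| $\rho=1$ | $p^d$ | $p^d$ | $p^{2d-1}$ |
| $\rho>1$ | $p^{d-1}\rho^p$ | $p^{2d-2}\rho^p$ | $p^{2d-2}\rho^p$ |

*Proof.* Here $\mathcal H_a=\hat w\,r(a)\mathbb B$, so (2) gives $r(p)\le\gamma\le\bar\gamma$ for every $A$.

(a) For each $v\in r(a)\mathbb B$, the sequence $v_k=A^{-k}v$ stays in $r(a)\mathbb B$. Lemma 2 with $\hat w=1$ gives $\gamma\ge\bar\gamma$.

(b) **Step 1: The outer columns.** We have $r(k)\ge\sum_{j<k}\|\delta_l^\top A^j\|$ for each $l$. Averaging over $l$ gives the first inequality in
$$\frac1n\sum_{j<k}\|A^j\|\le r(k)\le\sum_{j<k}\|A^j\|.$$
Moreover,
$$\max_a r(a)\|A^{p-a}\|\le\bar\gamma\le\max_a r(a)\|A^{p-a}\|+r(p).$$
For $\rho<1$, the norms $\|A^j\|$ are summable and $r(p)\ge1$, which settles the first row. For $\rho\ge1$, $\|A^j\|$ has order $(j+1)^{d-1}\rho^j$. This gives the stated orders of $r(p)$ and $\bar\gamma$, using $a=\lfloor p/2\rfloor$ for the lower bound on $\bar\gamma$.

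**Step 2: The case $\rho>1$.** Let $A_U$ be the restriction of $A$ to the real invariant subspace $U$ belonging to the eigenvalues of modulus $\rho$. Then $c=\sup_k\|A_U^{-k}\|$ is finite. Lemma 2 applies with $\hat w=1$, $a=\lfloor p/2\rfloor$ and $v_k=A_U^{-k}v$, for every $v\in U$ of norm $r(a)/c$. Hence $\gamma\ge r(a)\|A_U^{p-a}\|/c$, which has order $p^{2d-2}\rho^p$.

**Step 3: The case $\rho=1$.** Put $E=r(2dp)\hat w=O(p^d)\hat w$. It suffices to show $\|e_i(t)\|=O(E)$. This is immediate if $t\le2dp$ or if $i$ was selected in $[t-2dp,t-1]$.

Otherwise, apply Lemma 1 at the times $t-2kp$ for $k=0,\dots,d-1$. It yields times $t_0>\dots>t_{d-1}$ in $[t-2dp,t-1]$, pairwise at least $p$ apart, with $\|e_i(t_k)\|\le E$. Put $\zeta(\tau)=A^{\tau-t_{d-1}}e_i(t_{d-1})$. On $[t_{d-1},t]$, we have $\|\zeta-e_i\|\le E$, so $\|\zeta(t_k)\|\le2E$.

Let $P_\nu$ be the spectral projection for an eigenvalue $\nu$. If $|\nu|<1$, the matrices $A^kP_\nu$ are bounded, so $\|P_\nu\zeta(t)\|=O(E)$. If $|\nu|=1$, then $\nu^{-\tau}P_\nu\zeta(\tau)$ is a vector polynomial in $\tau$ of degree below $d$. Each Lagrange basis polynomial for the nodes $t_k$ has absolute value at most $(2d)^{d-1}$ at $t$. Therefore
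$$\|P_\nu\zeta(t)\|\le d\,(2d)^{d-1}\|P_\nu\|\cdot2E.$$
Summing over $\nu$ and adding $E$ bounds $\|e_i(t)\|$. ∎

For a chain of four integrators, Theorem 3 improves the guarantee from order $p^7$ to the optimal order $p^4$ without changing the trigger.

**Avoiding the loss.** Each restriction in our setting matters. A priority that uses the time since the last selection can imitate round robin. If $\hat w$ is known, the priority $\inf\{k:e\in\hat w\mathcal R_k\}$ is optimal at that one bound, by (1) and (2). This resembles the reachability-based deadlines of [6].

A trigger can also do without a clock and without $\hat w$ if it considers the errors jointly. Call a map $\ell:\{1,\dots,M_s\}\to\{1,\dots,p\}$ a *labeling* if it takes each value at most $M_c$ times.

**Theorem 4.** *Use round robin for $t<p$. At each later time, find a labeling that attains*
$$J(t)=\min_\ell\max_i\|e_i(t)\|_{\mathcal R_{\ell(i)}},$$
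*and select $M_c$ systems that include all those labeled $p$. For every $A$ and $\mathcal X$, this trigger has the optimal gain $r(p)$.*

*Proof.* Up to time $p$, all errors lie in $\hat w\mathcal R_p$. Labeling each system by the time since its last selection shows $J(p)\le\hat w$.

Suppose $J(t)\le\hat w$. Give the selected systems the label $1$, and increase all other labels by one. The result is a labeling, and $A\mathcal R_k+\mathbb B=\mathcal R_{k+1}$ shows $J(t+1)\le\hat w$. Thus all errors stay in $\hat w\mathcal R_p$. ∎

## IV. CONSEQUENCES FOR ROBUST MODEL PREDICTIVE CONTROL

**Constraint satisfaction.** A better MPC design cannot compensate for the errors constructed above. By a *controller*, we mean any deterministic rule that computes a selected system's plan from the data available at that time.

**Theorem 5.**

*(a) Let the priorities be norms. Let $\underline\gamma$ be the lower bound of Theorem 1(b), 2(b) or 3(a), under the assumptions of that statement. If $\hat w>1/\underline\gamma$, then for every controller and all initial states, some admissible disturbance drives a state out of $\mathcal X$.*

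*(b) Let $B=I$ and $x_i(0)=0$, and let the input constraint set contain $-A\mathcal X$. For any trigger with gain $\gamma$, some controller satisfies all constraints whenever $\hat w\le1/\gamma$.*

*Proof.* (a) Norms are homogeneous, so each construction can be rescaled to the given $\hat w$. In those based on Lemma 2, we can then choose $y=sA^{p-a}v_0+z$ in (4) with $\|y\|_{\mathcal X}>1$.

The plan that a non-decoy $i$ holds at time $p$ does not depend on the signs. Let $\bar x_i$ be the state that this plan predicts for time $T+p-a$. By the triangle inequality, there is a sign $\sigma_i$ with $\|\bar x_i+\sigma_iy\|_{\mathcal X}\ge\|y\|_{\mathcal X}$. Use these signs. The system left waiting in Step 4 still holds that plan, so its state is $\bar x_i+\sigma_iy\notin\mathcal X$.

The same argument applies in Case 2 of Theorem 1(b). There, the exposed system keeps the plan it holds at time $p$, and the sign of its error is free.

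(b) Use the plan $(-Ax_i(t),0,0,\dots)$. All predictions $\hat x_i$ vanish, so $x_i=e_i\in\mathcal X$ and $u_i\in-A\mathcal X$. ∎

Under the conditions of (b), the factor of two in Remark 2 therefore applies to the capacity that norm priorities need for constraint satisfaction. If also $\|A^{-1}\|\le1$, then $1/\Gamma$ is exactly the largest tolerable disturbance bound over all common norm priorities and all controllers.

**Nonlinear systems.** Let $x_i(t+1)=f(x_i(t),u_i(t))+w_i(t)$. We need only the part of [1, Assumption 1] that concerns a zero initial error, stated here for a general norm.

**Assumption 1.** There is a nondecreasing function $V$ with the following property. A disturbed and an undisturbed trajectory with the same initial state and inputs differ by at most $V(k)$ in $\|\cdot\|_{\mathcal X}$ after $k$ steps.

Let $\varphi_{i,t}^k(x)$ be the undisturbed state reached from $x$ in $k$ steps under the plan that system $i$ holds before the selection at time $t$.

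**Theorem 6.** *Under Assumption 1, the priority*
$$g_i(t)=\max_{0\le k<p}\big\|\varphi_{i,t}^k(x_i(t))-\varphi_{i,t}^k(\hat x_i(t))\big\|_{\mathcal X}$$
*ensures $\|e_i(t)\|_{\mathcal X}\le V(2p-2)+V(p-1)$ for all $i$ and $t$.*

*Proof.* If Lemma 1 does not apply, the error is at most $V(p)\le V(2p-2)$. Otherwise, take $a$, $j$ and $t'$ from that lemma.

Follow system $j$ from its last selection before $t'$ up to $t'$, and continue without disturbance for $k<p$ steps. This is a disturbed trajectory of length at most $2p-2$. Hence $g_i(t')\le g_j(t')\le V(2p-2)$.

System $i$ keeps its plan until time $t$, so $\hat x_i(t)=\varphi_{i,t'}^{p-a}(\hat x_i(t'))$. Its true state is within $V(p-1)$ of $\varphi_{i,t'}^{p-a}(x_i(t'))$. The triangle inequality completes the proof. ∎

This bound avoids the nested use of $\tilde V$ in [1, Lemma 1]. On linear systems, the priority is a norm of the error. By Theorem 1(b), its bound cannot be replaced by $C\,V(2p-3)$ for any system-independent constant $C$.

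## V. EXAMPLES

The following values come from the formulas above, without simulation.

**Capacity.** In Theorem 1(b), take $\lambda=2$, $q=40$ and $M_s=400$. Round robin achieves gain $40$ with $M_c=10$. At that capacity, every error priority has gain at least $2^{19}$. With $M_c=15$, the gain is still at least $64$. With $M_c=20$, the priority of Theorem 1(a) has gain at most $38$.

**An optimal priority.** Take $M_s=3$, $M_c=1$, $A=\operatorname{diag}(1,2)$ and $\mathcal X=[-3,3]\times[-7,7]$, so that $r(3)=1$. With $\theta=s_1/s_2$, formula (5) becomes
$$F=\max\Big\{1,\ \frac{1+\theta}3,\ \frac{1+2\theta}7,\ \frac{2+2/\theta}3,\ \frac{3+12/\theta}7\Big\}.$$
The minimum lies at $\theta=(1+\sqrt{253})/7$. The best error priority thus has gain $(8+\sqrt{253})/21\approx1.138$. By (2) and Lemma 2, the Euclidean priority has gain $4/3$.

**A poorly suited norm.** The Euclidean priority can cost much more than a factor of two. Let $\mathcal X=\mathbb B$, $\lambda\ge2$, $L=\lambda^{M_s}$ and
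$$A=\begin{pmatrix}0&L&0\\0&0&0\\0&0&\lambda\end{pmatrix}.$$
Round robin with $M_c=1$ has gain $r(M_s)\le L+\sum_{k<M_s}\lambda^k\le2L$.

Now use the Euclidean priority with any $M_c<M_s/2$, so that $p\ge3$. Since $L\delta_1\in\mathcal R_2$, Lemma 2 applies with $a=2$, $\hat w=1$ and $v_k=L\lambda^{-k}\delta_3$. It gives $\gamma\ge\lambda^{p-2}L$. A short transient in the decoys hides the unstable mode in the other systems. For large $\lambda$, recomputing almost half of the systems per step is therefore arbitrarily worse than recomputing one in a fixed cycle.

## VI. CONCLUSION

For identical linear systems, the best error priority always matches the gain of round robin with period $2p-2$, and in general it cannot match a shorter period. When $\|A^{-1}\|\le1$, we obtained the optimal error priority and showed that the bound of [1] is exact for the Euclidean one. For integrator chains of length at least two, that bound can be improved by a power of $p$.

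These results concern worst-case disturbances and do not contradict the benefits of priorities under random ones. For general systems with stable modes, we have only shown that $\Gamma$ is achievable up to an arbitrarily small excess. Their exact optimal priority remains open.

## REFERENCES

[1] A. Gräfe and S. Trimpe, "Event-triggered robust model predictive control under hard computation resource constraints," *European Control Conference*, 2025. arXiv:2504.19540.

[2] G. C. Walsh, H. Ye, and L. G. Bushnell, "Stability analysis of networked control systems," *IEEE Trans. Control Systems Technology*, vol. 10, no. 3, 2002.

[3] D. Nešić and A. R. Teel, "Input-output stability properties of networked control systems," *IEEE Trans. Automatic Control*, vol. 49, no. 10, 2004.

[4] F. Mager, D. Baumann, C. Herrmann, S. Trimpe, and M. Zimmerling, "Scaling beyond bandwidth limitations: Wireless control with stability guarantees under overload," *ACM Trans. Cyber-Physical Systems*, 2022. arXiv:2104.07989.

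[5] D. Antunes, J. P. Hespanha, and C. Silvestre, "Stochastic networked control systems with dynamic protocols," *American Control Conference*, 2011.

[6] M. Bahraini, M. Zanon, P. Falcone, and A. Colombo, "Robust control invariance and communication scheduling in lossy wireless networked control systems," arXiv:2005.06094, 2020.

[7] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[8] W. Kuszmaul and A. Westover, "The variable-processor cup game," *Innovations in Theoretical Computer Science*, 2021.
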